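# Ranking Heterogeneous Corrupted Sources via Fisher Information for General Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets often combine clean, noisy, semi-supervised and positive-unlabeled data. Van Rooyen and Williamson asked how such sources should be ranked and which should be purchased, and gave upper and lower bounds that do not match in general. We answer this question, up to doubly logarithmic factors, for every finite learning problem over a convex family of distributions, with an arbitrary loss and arbitrary known corruption channels.

Suppose there are $N$ hypotheses, and one collection of sources has at least as much Fisher information as another at every distribution. Then the first attains the minimax excess risk of the second, up to factors $O(\log\log N)$ in sample size and risk and $O(\log M)$ additional observations from each of the $M$ sources. The Fisher condition is also necessary, up to constants, already for two hypotheses.

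The proof shows that two mutual-information lower bounds determine the minimax risk of each individual problem to this accuracy. Earlier general characterizations leave a gap that can be of order $\log N$. We also show that a doubly logarithmic gap is unavoidable for these information bounds.

## 1 Introduction

Supervised data rarely come from a single reliable source. A medical study may combine a few confirmed diagnoses with many inexpensive screening results. A fraud database may record only the cases that were detected, and different institutions may retain different features. Each source can be modeled as a channel applied to a clean observation. Before collecting data, one would like to know how many observations from one combination of channels can replace those from another.

Van Rooyen and Williamson (2015, 2018) made this comparison the central question of their theory of corrupted learning. Their upper bounds apply to channels with a left inverse and scale with the supremum norm of a corrected loss. Their lower bounds discount the sample size in Le Cam's two-point argument by Dobrushin's coefficient. Both quantities serve as indices for ranking sources. However, a comparison between bounds need not hold between the risks themselves, and Section 5 gives a pair of sources that both indices put in the wrong order.

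Three lines of research bear on the question. The first constructs unbiased risk estimators from weak supervision (Natarajan et al., 2013; Chiang and Sugiyama, 2023) and weights them across sources (Scott and Zhang, 2019). It mainly supplies upper bounds.

The second compares experiments directly. Blackwell's (1953) order guarantees a better result in every decision problem, but requires one channel to simulate the other. The less-noisy order of Körner and Marton (1977) is weaker and has a local description (van Dijk, 1997; Makur and Polyanskiy, 2018). It compares information, and by itself does not control the risk under a general loss.

The third and closest line exploits convexity of the statistical model. Two-point bounds are tight for estimating one linear functional (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). For a choice among $N$ actions, information-ratio arguments (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019) pay for the entropy of the best action. Chen et al. (2024) refine this entropy to a fractional covering number and bound the sample complexity of convex models from both sides. Their results also cover interactive problems, but the two sides can still differ by a factor of order $\log N$.

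We narrow this gap by studying a learner who receives a recommended action from an informed adviser. If a new observation says much about the advice, the learner takes the observation and comes to depend less on the adviser. Otherwise, we average the possible distributions given the advice. Convexity makes the average a legitimate learning problem, and its solution yields much shorter advice that is almost as good. Either operation reduces the information in the advice geometrically, starting from at most $\log N$.

The contributions fall into three parts.

- **Ranking for Every Problem:** The largest ratio of Fisher informations is a sufficient exchange rate between two collections of sources, up to the factors stated above, for every loss and every convex model. No smaller rate suffices up to constants. The channels need not be invertible and may corrupt features as well as labels.
- **Matching Bounds for Each Problem:** The minimax risk of a given problem is characterized, non-asymptotically and up to $O(\log\log N)$ factors, by the information in single observations. Data acquisition then reduces to a covering linear program.
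- **Sharpness:** A multiscale example shows that the resulting trade-off between additional data and additional risk has the optimal order.

Section 2 sets out the model and the procedure. Section 3 states the minimax bounds, and Section 4 applies them to ranking and purchasing. Section 5 works out examples, and Section 6 concludes. Proofs appear in the Supplement Material that follows.

## 2 Averaging and Compression Approach

### 2.1 Model Setup

A clean observation takes values in $\mathcal O$ and has an unknown distribution $P$ in a model $\mathcal P$. The learner chooses from a set $\mathcal A$ of $N$ actions, with loss $\ell:\mathcal A\times\mathcal O\to\mathbb R$. In supervised learning, an observation is a feature-label pair and an action is a hypothesis. Write

$$
\ell(a,P)=\sum_o\ell(a,o)P(o),\qquad \ell^*(P)=\min_a\ell(a,P),\qquad \Delta(P,a)=\ell(a,P)-\ell^*(P).
$$

Source $j\in\{1,\dots,M\}$ is a Markov kernel $T_j$ from $\mathcal O$ to $\mathcal Z_j$. It produces observations $Z_j\sim T_jP$.

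A *design* is a vector $\mathbf n\in[0,\infty)^M$. An integer design supplies $n_j$ observations from source $j$, all independent given $P$. Its minimax excess risk is

$$
R(\mathbf n)=\inf_{\hat a}\sup_{P\in\mathcal P}E\,\Delta(P,\hat a),
$$

where $\hat a$ ranges over randomized learners with values in $\mathcal A$.

Throughout, priors have finite support and logarithms are natural. For $P\sim\pi$, define

$$
J_{\mathbf n}(\pi)=\sum_{j=1}^M n_jI(P;Z_j),\qquad
D_\pi(r)=\min\{E\,\Delta(P,U):I(P;U)\le r\}.
$$

The minimum is over channels from $P$ to an action $U$. Thus $D_\pi$ is the distortion-rate function of the excess loss, and $D_\pi(0)$ is the Bayes risk without data. Set

$$
F(\mathbf n)=\sup_\pi D_\pi\big(J_{\mathbf n}(\pi)\big),\qquad
G(\mathbf n)=\sup_\pi\frac{D_\pi(0)}{4+32J_{\mathbf n}(\pi)},\qquad
\Gamma(\mathbf n)=\max\{F(\mathbf n),G(\mathbf n)\}.
$$

**Remark 2.1.** The quantity $F$ is the classical rate-distortion form of Fano's lower bound, optimized over priors. See Berger (1971), and Hafez-Kolahi et al. (2021) for its use with excess risk. The quantity $G$ handles information below one nat and keeps our bounds independent of the range of the loss. Both depend on the sources only through $J_{\mathbf n}$, which is linear in the design.

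### 2.2 Averaging and Compression Procedure

Fix a design $\mathbf n$, a prior $\pi$ and a parameter $\kappa\ge2$. The procedure maintains the joint law of $P$, the observations $S$ collected so far, and an auxiliary action $U$, called the advice. Initially $S$ is empty, and $U$ is drawn through a channel attaining $D_\pi(J_{\mathbf n}(\pi))$.

With $Z_j$ denoting a fresh observation, let

$$
\Phi=I(P;U\mid S),\qquad \bar J=\sum_jn_jI(U;Z_j\mid S).
$$

Define the averaged distribution $\bar P=E[P\mid S,U]$, and let $\pi_S$ be its conditional law given $S$. Repeat whichever of the following steps applies.

1. **Sample.** If $\bar J>\max\{1,\Phi\}/\kappa$, append one observation to $S$. Its source is chosen by the balancing rule in Section S3.
2. **Compress.** If $1/\kappa<\bar J\le\Phi/\kappa$, replace $U$ by a new action. Generate it from $\bar P$, with fresh randomness, through a channel attaining $D_{\pi_S}(J_{\mathbf n}(\pi_S))$.
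3. **Stop.** If $\bar J\le1/\kappa$, return an action minimizing $\ell(a,E[P\mid S])$.

**Remark 2.2.** The numbers $\Phi$ and $\bar J$ depend on the joint law, not on the realized observations. The schedule is therefore deterministic, and the output is a function of $S$ alone. The learner never sees the advice.

Averaging conditionally on the optimal action comes from the information-ratio literature cited above. Compressed learning targets are used by Dong and Van Roy (2018), Arumugam and Van Roy (2021), and Russo and Van Roy (2022). The additional step here is to compress the averaged model repeatedly, at a cost bounded by the minimax lower bound itself.

## 3 Minimax Properties

### 3.1 Matching Bounds under a Convex Model

The theory uses two conditions.

**Condition 1.** The sets $\mathcal O,\mathcal A,\mathcal Z_1,\dots,\mathcal Z_M$ are finite, and the channels are known.

**Condition 2.** The model $\mathcal P$ is nonempty, compact and convex.

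Condition 1 permits an elementary minimax argument. The constants below do not depend on the sizes of the observation spaces. Condition 2 holds in distribution-free agnostic learning, where $\mathcal P$ contains all distributions. It also holds when the feature marginal or the class prior is known.

Let $L=\log(2+2\log N)$. For a design $\mathbf n$ and $\kappa\ge2$, define the integer design $\mathbf n^+$ by

$$
n_j^+=\lfloor4\kappa Ln_j+\log(2M)\rfloor\quad\text{if }n_j>0,\qquad n_j^+=0\quad\text{otherwise}.
$$

**Theorem 3.1.** *Under Conditions 1–2, every integer design satisfies*

$$
\Gamma(\mathbf n)\le R(\mathbf n).
$$

*For every design and every $\kappa\ge2$,*

$$
R(\mathbf n^+)\le\Big(22+\frac{L}{\log\kappa}\Big)\Gamma(\mathbf n).
$$

Both inequalities concern the given loss, hypothesis class and model. No worst case over classes is taken, and no limit in the sample size. The choice $\kappa=2$ gives factors $O(L)$ in both data and risk. A larger $\kappa$ spends more data to obtain a smaller factor in the risk.

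**Remark 3.1.** The proof uses $\log N$ only to bound the initial value of $\Phi$. It may therefore be replaced, in the definition of $L$, by $\sum_jn_j\log|\mathcal Z_j|$. The factors then do not depend on the hypothesis class.

### 3.2 Sharpness of the Doubly Logarithmic Factor

For a single source and integers $n\ge1$ and $k\ge25L^2$, taking $\kappa=k/(5L)$ gives

$$
R(kn)\le\Big(22+\frac{2L}{\log k}\Big)\Gamma(n). \tag{1}
$$

**Theorem 3.2.** *For all integers $k,K\ge1$, there are a single-source problem satisfying Conditions 1–2 and an integer $n$ such that*

$$
\Gamma(n)\le3,\qquad R(kn)\ge K/2,\qquad L\le2K\log(4k).
$$

*In particular, $R(kn)\ge L\,\Gamma(n)/\{12\log(4k)\}$.*

For each $K$, these examples satisfy $k\ge25L^2$ once $k$ is large. Hence (1) has the optimal order. Moreover, no pair of universal constants can replace the two factors in Theorem 3.1.

## 4 Ranking and Purchasing Heterogeneous Sources

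For $P$ in the relative interior of $\mathcal P$ and $v$ in the linear span of $\mathcal P-\mathcal P$, the Fisher information of a design is

$$
\mathcal I_{\mathbf n}(P,v)=\sum_jn_j\sum_{z:\,T_jP(z)>0}\frac{\{T_jv(z)\}^2}{T_jP(z)}.
$$

Define the exchange rate

$$
\rho(\mathbf n,\mathbf n')=\inf\{r\ge0:\mathcal I_{\mathbf n}(P,v)\le r\,\mathcal I_{\mathbf n'}(P,v)\text{ for all such }P,v\}.
$$

It involves neither the loss nor the hypothesis class. For single observations from two channels and the full simplex, $\rho\le1$ says that the second channel is less noisy than the first.

**Theorem 4.1.** *Let Conditions 1–2 hold, let $\mathbf n,\mathbf n'$ be integer designs, and write $\rho=\rho(\mathbf n,\mathbf n')$.*

*(i) If $\rho<\infty$, then for every finite action set, every loss, every compact convex submodel of $\mathcal P$ and every $\kappa\ge2$,*

$$
R\big((\rho\mathbf n')^+\big)\le\Big(22+\frac{L}{\log\kappa}\Big)R(\mathbf n).
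$$

*(ii) For every $0<r<\rho$, there is a two-action problem on a line segment in $\mathcal P$ such that, for every $b>0$ and along integers $t$,*

$$
\liminf_{t\to\infty}\frac{R(\lceil bt\rceil\mathbf n')}{R(t\mathbf n)}\ge\sqrt{r/b}.
$$

Part (i) compares the minimax risks themselves, so any upper or lower bound for one design transfers to the other, however it was proved. Part (ii) gives necessity. If multiplying the data by $b$ always suffices to come within a factor $C$ of the risk, even only for two-action problems, then $\rho\le bC^2$.

**Remark 4.1.** Convexity cannot be dropped from part (i). The following example adapts one from query complexity (Gavinsky et al., 2019).

Let $\mathcal O=\mathcal A=\{\pm1\}^d$ and $\gamma=d^{-1/4}$. Take the loss $\mathbb 1\{\langle a,o\rangle<\gamma d/2\}$, and restrict the model to point masses. One source flips each coordinate independently with probability $(1-\gamma)/2$. Another reveals each coordinate independently with probability $\gamma^2$. The second is less noisy, by the calculation in Section 5.1 and the fact that this order is preserved under products of channels (Polyanskiy and Wu, 2017).

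Returning one observation from the first source has risk at most $e^{-\sqrt d/8}$, by Hoeffding's inequality. Now take at most $1/(4\gamma)$ observations from the second source, under the uniform prior. For any learner, $\langle a,o\rangle$ is at most the number of revealed coordinates plus a sum of independent fair signs over the others. This is a sum of $d$ independent signs, each with mean at most $\gamma/4$, so the risk is at least $1-e^{-\sqrt d/32}$. Thus the less noisy source needs a number of observations polynomial in $\log N$.

We next consider purchasing. Suppose an observation from source $j$ costs $\lambda_j>0$, and let $\operatorname{Cost}(\varepsilon)$ be the least cost of an integer design with risk at most $\varepsilon$. Write $r_\pi(\varepsilon)=\min\{I(P;U):E\,\Delta(P,U)\le\varepsilon\}$, and define

$$
\Lambda(\varepsilon)=\inf_{\mathbf n\ge0}\Big\{\sum_j\lambda_jn_j:\ J_{\mathbf n}(\pi)\ge\max\Big(r_\pi(\varepsilon),\frac{D_\pi(0)}{32\varepsilon}-\frac18\Big)\text{ for all }\pi\Big\}.
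$$

Infeasible problems have value $+\infty$.

**Theorem 4.2.** *Under Conditions 1–2, for all $\varepsilon>0$ and $\kappa\ge2$,*

$$
\Lambda(\varepsilon)\le\operatorname{Cost}(\varepsilon),\qquad
\operatorname{Cost}\Big(\Big(22+\frac L{\log\kappa}\Big)\varepsilon\Big)\le4\kappa L\,\Lambda(\varepsilon)+\log(2M)\sum_j\lambda_j.
$$

The program has one variable per source and one linear constraint per prior. Different priors can call for different sources, so an optimal purchase may have to mix them.

## 5 Examples

### 5.1 Binary Label Sources

Let $\mathcal O=\mathcal X\times\{0,1\}$, and suppose each source retains the feature and corrupts the label. Write $p_x=P(Y=1\mid x)$, and let $\dot p_x$ be its derivative in direction $v$. By the chain rule for Fisher information, one observation from source $j$ contributes

$$
\mathcal I^X(P,v)+\sum_xP(x)\frac{\dot p_x^2}{p_x(1-p_x)}\,w_j(p_x).
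$$

Here $\mathcal I^X$ is the information in the feature, and $w_j$ is as follows.

| Source | $w_j(p)$ |
|---|---|
| Clean | $1$ |
| Semi-supervised: label revealed with probability $q$ | $q$ |
| Noisy: label flipped with probability $(1-\gamma)/2$ | $4\gamma^2p(1-p)/\{1-\gamma^2(2p-1)^2\}$ |
| Positive-unlabeled: positives marked with probability $c$ | $c(1-p)/(1-cp)$ |
| Negative-unlabeled: negatives marked with probability $c$ | $cp/\{1-c(1-p)\}$ |

For designs of equal total size, $\rho(\mathbf n,\mathbf n')\le1$ whenever $\sum_jn_jw_j\le\sum_jn_j'w_j$ on $(0,1)$.

First, compare noisy labels with semi-supervised labels at $q=\gamma^{3/2}$, for small $\gamma$. The Dobrushin coefficients of the label channels are $\gamma$ and $q$. The smallest supremum norms of unbiased estimates of $2Y-1$ are $1/\gamma$ and $1/q$. Both indices therefore favor the noisy source. Yet its weight is at most $\gamma^2=\sqrt\gamma\,q$, so Theorem 4.1 favors the semi-supervised source. When the feature marginal is known, the exchange rate is $\sqrt\gamma$.

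Second, the positive-unlabeled and negative-unlabeled weights sum to a number in $[c,2c]$. Hence $n$ observations of each kind rank between $2n$ semi-supervised observations with $q=c/2$ and $2n$ with $q=c$. For $0<c<1$, neither source alone can replace a semi-supervised source at a finite exchange rate, because its weight vanishes at an endpoint.

### 5.2 General Channels

On the full simplex, the exchange rate from a channel $T$ to clean observations is its $\chi^2$ contraction coefficient $\eta(T)$. This equals the Kullback–Leibler contraction coefficient and is at most Dobrushin's coefficient (see Polyanskiy and Wu, 2017). Theorem 4.1 gives

$$
R_{\rm clean}\big(\lfloor4\kappa L\eta(T)n\rfloor+2\big)\le\Big(22+\frac L{\log\kappa}\Big)R_T(n).
$$

Thus $n$ corrupted observations are worth at most about $\eta(T)n$ clean ones in every problem satisfying Conditions 1–2, including problems for which two-point bounds are loose.

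## 6 Conclusion

For learning over a convex model, the pointwise order of Fisher information ranks collections of corrupted sources, up to doubly logarithmic factors in the number of hypotheses. The result follows from a characterization of each problem's minimax risk, which also yields a linear program for data acquisition.

Several questions remain. Theorem 3.2 proves sharpness of the characterization, but we do not know whether the comparison in Theorem 4.1 holds with universal constants. The learner is obtained through a minimax argument and is not claimed to be computationally efficient. Unknown channels and purchases that depend on earlier observations are outside the present theory.

## Supplement Material

### S1 Preliminaries

With $H$ denoting entropy, define

$$
\psi_{\mathbf n}(P)=-\sum_jn_jH(T_jP),\qquad
\mathrm{KL}_{\mathbf n}(Q\|P)=\sum_{j:\,n_j>0}n_j\,\mathrm{KL}(T_jQ\|T_jP).
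$$

The function $\psi_{\mathbf n}$ is continuous and convex. For $P\sim\pi$,

$$
J_{\mathbf n}(\pi)=E\,\psi_{\mathbf n}(P)-\psi_{\mathbf n}(EP)=E\,\mathrm{KL}_{\mathbf n}(P\|EP). \tag{2}
$$

Since the loss is linear in $P$, the Bayes risk with data $Z$ is

$$
E\,\ell^*(E[P\mid Z])-E\,\ell^*(P). \tag{3}
$$

In particular, $D_\pi(0)=\ell^*(EP)-E\,\ell^*(P)$.

For an integer design, $R(\mathbf n)$ is the supremum of (3) over priors. Indeed, the randomized learners form a compact convex set on which the risk is linear. Von Neumann's minimax theorem applies to each finite subset of $\mathcal P$, and compactness gives one learner that works on all of $\mathcal P$.

### S2 Proof of the Lower Bound in Theorem 3.1

Write $R=R(\mathbf n)$, and let $\mu_Q$ be the law of the whole data set under $Q$.

For any prior and learner, data processing and conditional independence give $I(P;\hat a)\le J_{\mathbf n}(\pi)$. The learner's average risk is therefore at least $D_\pi(J_{\mathbf n}(\pi))$, which proves $F(\mathbf n)\le R$. The next two lemmas prove $G(\mathbf n)\le R$.

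**Lemma S1.** *Let $\mathcal C\subseteq\mathcal P$ be compact and convex. Suppose some law $\mu$ satisfies $\mathrm{TV}(\mu_Q,\mu)\le1/4$ for all $Q\in\mathcal C$. Then $D_\nu(0)\le4R$ for every prior $\nu$ on $\mathcal C$.*

*Proof.* Let $g=\sup_\nu D_\nu(0)$. The vectors $(\Delta(Q,a))_{a\in\mathcal A}$, for $Q\in\mathcal C$, have a compact convex hull. The game without data therefore has a saddle point $(\pi,q)$, where $\pi$ has finite support and $q$ is a distribution on actions.

Put $f(Q)=\sum_aq(a)\Delta(Q,a)$, and let $p$ be the mean of $\pi$. The function $f$ is convex and differs from $-\ell^*$ by a linear function. The saddle-point property gives $0\le f\le g$ on $\mathcal C$ and $E_\pi f=g$. Since $g=D_\pi(0)=E_\pi f-f(p)$, we also have $f(p)=0$.

Draw $P_0\sim\pi$ and $Z\sim\mu_{P_0}$. Set $P_1=m(Z)$, where $m(z)=E[P_0\mid Z=z]$, with $m(z)=p$ on null outcomes. By convexity, $P_1\in\mathcal C$. Draw a fresh data set $Z'\sim\mu_{P_1}$, and set

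$$
P_2=E[P_1\mid Z']=E[P_0\mid Z'].
$$

Applying (3) to the laws of $P_0$ and $P_1$ yields

$$
Ef(P_2)\ge Ef(P_1)-R\ge g-2R. \tag{4}
$$

We now use two steps to convert closeness in total variation into a pointwise lower bound, as in the comparison of separation and variation distances by Aldous and Diaconis (1987). On the support of $\mu$, let $\alpha_Q=\min\{1,\mu_Q/\mu\}$, so that $E_\mu\alpha_Q\ge3/4$. For $Q\in\operatorname{supp}\pi$ and $z'\in\operatorname{supp}\mu$, the inequality $ab\ge a+b-1$ on $[0,1]^2$ gives

$$
\begin{aligned}
\Pr(Z'=z'\mid P_0=Q)
&\ge\mu(z')\sum_z\mu(z)\alpha_Q(z)\alpha_{m(z)}(z')\\
&\ge\mu(z')\Big\{\sum_z\mu(z)\alpha_{m(z)}(z')-\frac14\Big\}.
\end{aligned}
$$

The last expression does not depend on $Q$. Hence $b(z')=\min_{Q\in\operatorname{supp}\pi}\Pr(Z'=z'\mid P_0=Q)$ satisfies $\sum_{z'}b(z')\ge3/4-1/4=1/2$.

The posterior of $P_0$ given $Z'=z'$ is a mixture of $\pi$, with weight $b(z')/\Pr(Z'=z')$, and another prior on $\mathcal C$. Convexity of $f$, together with $f(p)=0$ and $f\le g$, gives

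$$
Ef(P_2)\le g\Big(1-\sum_{z'}b(z')\Big)\le g/2.
$$

Combining this with (4) proves $g\le4R$. ∎

**Lemma S2.** *Every prior satisfies $D_\pi(0)\le4R\{1+8J_{\mathbf n}(\pi)\}$.*

*Proof.* Let $Q_1,\dots,Q_m$ be the support of $\pi$. For a probability vector $w$, write $Q(w)=\sum_iw_iQ_i$, and define the set of probability vectors

$$
\mathcal K(w)=\{w':\operatorname{supp}w'\subseteq\operatorname{supp}w,\ \mathrm{KL}_{\mathbf n}(Q(w')\|Q(w))\le1/8\}.
$$

On the indicated face of the simplex, the divergence is finite, continuous and convex in $w'$. Thus $\mathcal K(w)$ is compact and convex, and it contains $w$.

Each extreme point of $\mathcal K(w)$ is either a vertex of the simplex or has divergence exactly $1/8$. Otherwise, a small amount of mass could be moved in either direction between two of its positive coordinates.

Express each $w$ as a finite convex combination of extreme points of $\mathcal K(w)$. These decompositions define a martingale $W_0=\pi,W_1,\dots$, for which the vertices are absorbing. Let $e_t$ be the probability that $W_t$ is not a vertex. Applying (2) conditionally on $W_t$ gives

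$$
E\,\psi_{\mathbf n}(Q(W_{t+1}))-E\,\psi_{\mathbf n}(Q(W_t))\ge e_{t+1}/8.
$$

By convexity and the martingale property, $E\,\psi_{\mathbf n}(Q(W_t))\le\sum_i\pi_i\psi_{\mathbf n}(Q_i)$. Summing over $t$ therefore gives $\sum_{t\ge1}e_t\le8J_{\mathbf n}(\pi)$.

By Pinsker's inequality, Lemma S1 applies to $\mathcal C=Q(\mathcal K(w))$ with $\mu=\mu_{Q(w)}$. Consequently,

$$
E\,\ell^*(Q(W_t))-E\,\ell^*(Q(W_{t+1}))\le4Re_t. \tag{5}
$$

The function $\ell^*(Q(w))-\sum_iw_i\ell^*(Q_i)$ is bounded and vanishes at the vertices. Since $e_t\to0$, it follows that $E\,\ell^*(Q(W_t))\to\sum_i\pi_i\ell^*(Q_i)$. Summing (5) over $t\ge0$ completes the proof. ∎

### S3 Proof of the Upper Bound in Theorem 3.1

Fix a prior $\pi$, and abbreviate $F=F(\mathbf n)$ and $G=G(\mathbf n)$. Let $h=\log N$, so that $L=\log(2+2h)$. Initially,

$$
E\,\Delta(P,U)\le F,\qquad \Phi\le h.
$$

Since also $\Phi\le J_{\mathbf n}(\pi)$, one may instead take $h=\sum_jn_j\log|\mathcal Z_j|$, which gives Remark 3.1.

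**Step 1: effect of sampling.** A fresh $Z_j$ is independent of $(S,U)$ given $P$. The chain rule gives

$$
I(P;U\mid S,Z_j)=I(P,Z_j;U\mid S)-I(U;Z_j\mid S)=\Phi-I(U;Z_j\mid S). \tag{6}
$$

Sampling leaves $E\,\Delta(P,U)$ unchanged.

**Step 2: effect of compression.** Condition 2 gives $\bar P\in\mathcal P$, so each $\pi_S$ is an admissible prior. Given $(S,U)$, a fresh $Z_j$ has law $T_j\bar P$. Given $S$ alone, it has law $T_jE[\bar P\mid S]$. By (2),

$$
\bar J=E\,J_{\mathbf n}(\pi_S). \tag{7}
$$

Let $U'$ be the new advice. Given $S$, it depends on $(P,U)$ only through $\bar P$. Data processing and (7) imply

$$
I(P;U'\mid S)\le I(\bar P;U'\mid S)\le\bar J\le\Phi/\kappa.
$$

Furthermore, $E[P\mid S,U,U']=\bar P$. Linearity of the loss and the definition of $F$ give

$$
E\,\ell(U',P)=E\,\ell(U',\bar P)\le E\,\ell^*(\bar P)+F\le E\,\ell(U,\bar P)+F=E\,\ell(U,P)+F.
$$

Thus a compression divides $\Phi$ by at least $\kappa$ and adds at most $F$ to the excess loss. It occurs only when $\Phi>1$, and no step increases $\Phi$. There are therefore at most $1+L/\log\kappa$ compressions.

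**Step 3: choice of sources.** Let $n=\sum_jn_j$. If $n=0$, the procedure stops at once. Otherwise, set $q_j=n_j/n$. After $s$ sampling steps, of which $m_j$ used source $j$, define

$$
\Psi=\frac1M\sum_j e^{m_j-2q_js}+\frac{1+\Phi}{1+h}\,e^{s/(2\kappa n)}.
$$

This is a pessimistic estimator in the sense of Raghavan (1988). Initially $\Psi\le2$, and compression cannot increase it.

At a sampling step, $\bar J>(1+\Phi)/(2\kappa)$. Suppose the source were drawn from $q$. Each $e^{m_j}$ would be multiplied, in expectation, by $1+(e-1)q_j\le e^{2q_j}$. By (6), the expected new value of $1+\Phi$ would be

$$
1+\Phi-\bar J/n\le(1+\Phi)e^{-1/(2\kappa n)}.
$$

Hence some source with $q_j>0$ does not increase $\Psi$. The balancing rule selects such a source.

It follows that $\Psi\le2$ throughout. Its two terms give

$$
s\le2\kappa nL,\qquad m_j\le2q_js+\log(2M)\le4\kappa Ln_j+\log(2M).
$$

The procedure therefore terminates, and it uses at most $n_j^+$ observations from source $j$.

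**Step 4: removal of the advice.** At termination, $\bar J\le1/\kappa\le1/2$. By (7) and the definition of $G$, the output satisfies

$$
\begin{aligned}
E\,\ell(\hat a,P)&=E\,\ell^*(E[P\mid S])=E\,\ell^*(\bar P)+E\,D_{\pi_S}(0)\\
&\le E\,\ell(U,P)+(4+32\bar J)G\le E\,\ell(U,P)+20G.
\end{aligned}
$$

Adding the initial excess loss and the cost of all compressions gives

$$
E\,\Delta(P,\hat a)\le\Big(2+\frac L{\log\kappa}\Big)F+20G.
$$

This bounds the Bayes risk of design $\mathbf n^+$ under every prior. The minimax identity in Section S1 finishes the proof. ∎

### S4 Proof of Theorem 3.2

Take disjoint blocks $B_1,\dots,B_K$ of sizes $d_i=(4k)^i$, and let $d=\sum_id_i$. Let $\mathcal O=\mathcal A=\{\pm1\}^d$, let $\mathcal P$ contain all distributions, and set

$$
\ell(a,o)=-\sum_{i=1}^K\frac1{d_i}\sum_{x\in B_i}a_xo_x.
$$

The source picks a coordinate $x$ uniformly and reports $(x,o_x)$. Put $n=d/(2k)$, which is an integer. For every $i$,

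$$
(d_1+\dots+d_i)\log2\le\tfrac43d_i\log2\le d_i. \tag{8}
$$

In particular, $\log N\le(4k)^K$, and hence $L\le2K\log(4k)$.

Under the uniform prior on point masses, $kn=d/2$ observations miss any given coordinate with probability at least $1/2$. A missed coordinate in $B_i$ contributes $1/d_i$ to the expected excess loss. Thus $R(kn)\ge K/2$.

To bound $\Gamma(n)$, fix any prior and let $J=J_n(\pi)$. Write $\theta_x=\sum_oP(o)o_x$, and let $v_i$ be the average of $\operatorname{Var}_\pi(\theta_x)$ over $B_i$. Pinsker's inequality gives

$$
J\ge\frac n{2d}\sum_x\operatorname{Var}_\pi(\theta_x)=\frac1{4k}\sum_id_iv_i.
$$

The fixed choice $a_x=\operatorname{sign}(E\theta_x)$ on $B_i$ contributes expected excess loss

$$
\frac1{d_i}\sum_{x\in B_i}\big(E|\theta_x|-|E\theta_x|\big)\le\sqrt{v_i}\le\min\big\{1,\sqrt{4kJ/d_i}\big\}. \tag{9}
$$

Making this choice on all blocks gives $D_\pi(0)\le2\sqrt J\le1+J$. Therefore $G(n)\le1/4$.

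Now let $i_0$ be the number of blocks with $d_i\le J$. Use $a_x=\operatorname{sign}(\theta_x)$ on those blocks and the fixed choice elsewhere. By (8), this action has entropy at most $J$, so it is admissible for $D_\pi(J)$. The first $i_0$ blocks contribute no excess loss. By (9), the others contribute at most

$$
\sum_{t\ge1}\min\{1,(4k)^{1-t/2}\}\le3.
$$

Thus $F(n)\le3$. ∎

### S5 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1(i).* At a relative interior point $P$, the equality $T_jP(z)=0$ forces $T_jv(z)=0$ for every admissible direction $v$. The second derivative of $s\mapsto\psi_{\mathbf n}(P+sv)$ at zero is therefore $\mathcal I_{\mathbf n}(P,v)$.

It follows that $\rho\psi_{\mathbf n'}-\psi_{\mathbf n}$ is convex on the relative interior, and by continuity on all of $\mathcal P$. Jensen's inequality and (2) give $J_{\mathbf n}(\pi)\le J_{\rho\mathbf n'}(\pi)$ for every prior. On any compact convex submodel, the definition of $\Gamma$ and Theorem 3.1 now yield

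$$
\Gamma(\rho\mathbf n')\le\Gamma(\mathbf n)\le R(\mathbf n).
$$

Apply the upper bound of Theorem 3.1 to $\rho\mathbf n'$. ∎

*Proof of Theorem 4.1(ii).* Choose $P,v$ with $\mathcal I_{\mathbf n}(P,v)>r\,\mathcal I_{\mathbf n'}(P,v)$, and a segment $\{P+sv:|s|\le s_0\}\subseteq\mathcal P$ with $s_0>0$. The vector $v$ is nonzero and its entries sum to zero, so $P$ and $v$ are linearly independent. Choose $f$ with $\langle f,P\rangle=0$ and $\langle f,v\rangle=1$.

For $a\in\{\pm1\}$, set $\ell(a,o)=-af(o)/2$. The excess loss at $P+sv$ is $|s|$ if $a$ has the wrong sign, and zero otherwise.

We use a standard local calculation (compare Hirano and Porter, 2009). For any integer design $\mathbf m$ with $\mathcal I=\mathcal I_{\mathbf m}(P,v)>0$,

$$
\sqrt{t\mathcal I}\,R(t\mathbf m)\longrightarrow c_0:=\max_{u>0}u\Pr(\xi>u),\qquad \xi\sim N(0,1). \tag{10}
$$

To verify (10), let $V_t$ be the sum of the scores $T_jv(Z)/T_jP(Z)$ over all observations. Its summands are independent and bounded. Under $P+sv$, it has mean $st\mathcal I$ and variance $t\{\mathcal I+O(|s|)\}$. Write $s=u/\sqrt{t\mathcal I}$.

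The rule $\operatorname{sign}(V_t)$ has error probability tending to $\Pr(\xi>|u|)$, uniformly for $0<|u|\le u_0$, by the Berry–Esseen theorem. For $|u|>u_0$, Chebyshev's inequality bounds its risk, multiplied by $\sqrt{t\mathcal I}$, by $O(1/u_0)$. Letting $u_0\to\infty$ gives the upper limit in (10).

For the lower limit, take the uniform prior on $\pm u/\sqrt{t\mathcal I}$, with $u>0$ fixed. The log-likelihood ratio is $2uV_t/\sqrt{t\mathcal I}+O(t^{-1/2})$. The Bayes error therefore tends to $\Pr(\xi>u)$, and optimizing over $u$ proves (10).

If $\mathcal I_{\mathbf n'}(P,v)>0$, applying (10) to both designs gives

$$
\frac{R(\lceil bt\rceil\mathbf n')}{R(t\mathbf n)}\longrightarrow\sqrt{\frac{\mathcal I_{\mathbf n}(P,v)}{b\,\mathcal I_{\mathbf n'}(P,v)}}\ge\sqrt{r/b}.
$$

If $\mathcal I_{\mathbf n'}(P,v)=0$, the data from $\mathbf n'$ have the same law for every $s$. The numerator is then at least $s_0/2$, and the ratio diverges. ∎

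*Proof of Theorem 4.2.* The inequality $D_\pi(r)\le\varepsilon$ holds exactly when $r\ge r_\pi(\varepsilon)$. The constraints defining $\Lambda(\varepsilon)$ are therefore equivalent to $\Gamma(\mathbf n)\le\varepsilon$.

By Theorem 3.1, every integer design with risk at most $\varepsilon$ is feasible. This proves the first inequality.

For any feasible $\mathbf n$, the design $\mathbf n^+$ has risk at most $(22+L/\log\kappa)\varepsilon$. Its cost is at most $4\kappa L\sum_j\lambda_jn_j+\log(2M)\sum_j\lambda_j$. Taking the infimum proves the second inequality. ∎
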